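# Minimax Rates for Testing Differential Edges across Many Jointly Sparse Nonparanormal Graphical Models: The Sparsity Exponent Rises from 1/2 to 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** An edge is differential if its partial correlation is not the same in all of $K$ classes. Standard bias-corrected tests need node degrees below about $\sqrt n$, where $n$ is the class size. We determine how far this requirement can be relaxed. Suppose that the latent $p\times p$ correlation matrices have eigenvalues bounded away from zero and infinity, and that the union of the $K$ graphs has degree at most $s$. Suppose also that $p\ge n$, $s\log p\le n$ and $4\le s^2\le p^{1-\eta}$ for a fixed $\eta>0$. Then the smallest detectable Euclidean distance of the $K$ partial correlations from their mean has order

$$\frac{K^{1/4}}{\sqrt n}+\frac{s\log p}{n}+\frac{(Ks^3\log p)^{1/4}}{n}.$$

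The lower bound holds for every $K\ge2$. It is attained for every $K$ with Gaussian data, and for $K\le n^2/(\log\log n)^4$ when each class has its own unknown monotone transformations. The attaining test uses exhaustive search and knows $s$ and the eigenvalue bound. Up to logarithms, additional classes thus raise the largest degree compatible with the parametric rate from $n^{1/2}$ to $n^{2/3}$, and no further. We also obtain the sharp rate under false discovery rate control.

**Keywords:** differential network; nonparanormal graphical model; joint sparsity; minimax lower bound; false discovery rate control

## 1. Background

Gene networks are often compared across several tissues, subtypes or experimental conditions. Zhang (2020) [1] formulated this comparison for $K$ nonparanormal graphical models (NPNGMs), testing for each pair of genes whether the latent partial correlations agree. His procedure combines the Winsorized scores of Liu et al. (2009) [2] with the false discovery rate (FDR) procedure of Liu (2017) [3]. It treats $K$ as fixed and asks, among other things, for regression errors of order $o(n^{-1/4})$. At the usual lasso rate, this means a degree $s=o(\sqrt n/\log p)$.

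The same restriction occurs throughout the literature. Ren et al. (2015) [4] showed that the minimax error for one entry of a sparse Gaussian precision matrix has order $n^{-1/2}+s\log p/n$. Barber and Kolar (2018) [5] obtained root-$n$ inference with unknown transformations under the corresponding sparsity condition.

The closest earlier work is Ren et al. (2019) [6]. They allowed a growing number of jointly sparse Gaussian networks and tested whether an edge is absent from all of them. They found the detection boundary $K^{1/4}/\sqrt n$, under sample-size conditions that keep $s$ below $\sqrt n$.

We show that this boundary persists well beyond $s=\sqrt n$, both for their hypothesis and for that of [1], until a second obstruction appears near $s=n^{2/3}$. To our knowledge, both the obstruction and the test that reaches it are new. The exponent $2/3$ also occurs in Bellec and Zhang (2022) [7]. There it marks the point at which one particular estimator needs a correction, whereas here it limits every test.

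**Definition 1.** We write $Y\sim NPN(\Sigma,f)$ if $f_1,\dots,f_p$ are strictly increasing and $(f_1(Y_1),\dots,f_p(Y_p))\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix.

We observe $K\ge2$ independent samples of size $n$, the $k$th from $NPN(\Sigma^{(k)},f^{(k)})$. Let $(\omega^{(k)}_{ij})$ be the inverse of $\Sigma^{(k)}$. Its nonzero off-diagonal entries define the $k$th graph. Put

$$\rho_{ij}^{(k)}=-\frac{\omega^{(k)}_{ij}}{\sqrt{\omega^{(k)}_{ii}\omega^{(k)}_{jj}}},\qquad D_{ij}^2=\sum_{k=1}^K(\rho^{(k)}_{ij}-\bar\rho_{ij})^2=\frac1K\sum_{k<k'}(\rho_{ij}^{(k)}-\rho_{ij}^{(k')})^2,$$

where $\bar\rho_{ij}$ is the average over classes. The null hypothesis is $H_{0ij}:D_{ij}=0$. The discrepancy in Equation (1) of [1] equals $\sqrt K D_{ij}$.

Fix $M>1$, $\eta\in(0,1)$ and $\alpha\in(0,1/4]$. We consider two models, both with all eigenvalues of each $\Sigma^{(k)}$ in $[1/M,M]$:

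- In $\mathcal G_\cup$, the union of the $K$ graphs has maximum degree at most $s$.
- In $\mathcal G_{\rm sep}$, each graph separately has maximum degree at most $s$.

The graphs and transformations are unknown. By *Gaussian data* we mean the submodel with affine transformations. Throughout, $n$ exceeds a constant depending on $(M,\eta,\alpha)$, and

$$p\ge n,\qquad 4\le s^2\le p^{1-\eta},\qquad s\log p\le n. \tag{1}$$

**Definition 2.** The *edge separation* $\epsilon_{\rm edge}(\mathcal G)$ is the infimum of the $\epsilon$ for which some test of $H_{012}$ has, throughout $\mathcal G$, level $\alpha$ and power at least $1-\alpha$ whenever $D_{12}\ge\epsilon$. The *FDR separation* $\epsilon_{\rm FDR}(\mathcal G)$ is the infimum of the $\epsilon$ for which some procedure for all pairs has, throughout $\mathcal G$, FDR at most $\alpha$ and rejects each pair with $D_{ij}\ge\epsilon$ with probability at least $1-\alpha$.

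We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(M,\eta,\alpha)$. For a random variable $\xi$, the notation $\xi\prec h(x)$ means that

$$P\{|\xi|>Ch(x)\}\le Ce^{-x}\quad\text{for all }x\ge1.$$

Section 2 constructs the test. Section 3 states the minimax rates and describes the least favorable example. Section 4 discusses limitations, and the appendices contain the proofs.

## 2. Statistical Methods

### 2.1. Normal Scores for the Latent Gaussian Variables

From each class, take four disjoint blocks of $N+1=\lfloor n/4\rfloor$ observations. Within one block, let $X_j$ be the centered latent column of variable $j$. These columns lie in the $N$-dimensional space $\mathbb H$ of vectors with zero sum. In an orthonormal basis of $\mathbb H$, the matrix $X$ has $N$ independent $N(0,\Sigma)$ rows.

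Let $q_1<\dots<q_{N+1}$ be the expected order statistics of $N+1$ standard normal variables. The observable column $\tilde X_j\in\mathbb H$ assigns $q_l$ to the observation of rank $l$. We do not Winsorize.

For a set $U$ of variables, let $P_U$ project onto the span of the columns $X_U$, and put $W_{ij}(U)=X_i^T(I-P_U)X_j$. Define the oracle statistics

$$A(i,S,T)=(N-|S|)\frac{W_{ii}(S)-W_{ii}(S\cup T)}{W_{ii}(S)}-|T|,$$

$$Z(i,j,U)=N\arcsin\frac{W_{ij}(U)}{\sqrt{W_{ii}(U)W_{jj}(U)}}.$$

Here $S$, $T$ and $\{i\}$ are disjoint with $|S|,|T|\le s$, while $i,j\notin U$ and $|U|\le2s$. Let $\tilde A$ and $\tilde Z$ be the same statistics computed from $\tilde X$, with $0/0=0$.

### 2.2. Results for a Single Class

Write $\sigma^2_{i|S}$ for the conditional variance of latent variable $i$ given those in $S$, and $\rho_{ij|U}$ for the partial correlation given $U$. The statistic $A$ measures the gain

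$$\theta(i,S,T)=\sigma^2_{i|S}/\sigma^2_{i|S\cup T}-1\in[0,M-1].$$

**Lemma 1.** *For fixed $i,S,T$, the mean $\mu=\mathbb EA$ satisfies $cN\theta\le\mu\le N\theta$, and $A-\mu\prec\sqrt{(s+\mu)x}+x$. For fixed $i,j,U$, we have $\mathbb EZ=N\arcsin\rho_{ij|U}$ and $Z-\mathbb EZ\prec\sqrt{Nx}$.*

The identity for $\mathbb EZ$ is due to Harley [8]. The next lemma bounds the cost of using ranks. Put $\lambda=\log\log n$, so that $1\le\lambda^2\le\log p$.

**Lemma 2.** *For fixed indices and sets,*

$$\tilde A-A\prec\lambda\min(x,s)+x,\qquad \tilde Z-Z\prec\lambda\min(x,s)+x.$$

### 2.3. Multiple Testing Procedure

We combine the classes through inner products of statistics from independent blocks. Let $\Pi_0=I-\mathbf 1\mathbf 1^T/K$ and

$$\Gamma(v,x)=v\sqrt{Kx}+vx+x^2+\lambda^2(K+sx).$$

**Lemma 3.** *Let $K\ge1$, $\mu\in\mathbb R^K$, $\Pi\in\{I,\Pi_0\}$ and $m=\|\Pi\mu\|$. Let $v\ge1$, and let $u\in[0,\infty)^K$ satisfy $\|u\|\le m$. Suppose that the pairs $(\xi_k,\delta_k)$, $k\le K$, are independent, with*

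$$\mathbb E\xi_k=0,\qquad \xi_k\prec\sqrt{(v+u_k)x}+x,\qquad \delta_k\prec\lambda\min(x,s)+x.$$

*Let $(\xi',\delta')$ be an independent copy. There is a constant $C_1$ such that, for every $x\ge1$, with probability at least $1-Ce^{-x}$,*

$$\big|\langle\Pi(\mu+\xi+\delta),\mu+\xi'+\delta'\rangle-m^2\big|\le m^2/2+C_1\Gamma(v,x).$$

*If $\delta=0$, one may put $\lambda=0$ in $\Gamma$.*

Let $\tilde A^{[l]},\tilde Z^{[l]}\in\mathbb R^K$ collect the statistics from block $l$ of all classes, and set $\Gamma_1=\Gamma(s,4s\log p)$. Given $1\le x\le3\log p$, the procedure has two steps.

**Step 1 (selection).** For each node $i$, choose a set $\hat S_i\not\ni i$ of size at most $s$ such that

$$\max_T\ \langle\tilde A^{[1]}(i,\hat S_i,T),\tilde A^{[2]}(i,\hat S_i,T)\rangle\le C_1\Gamma_1 .$$

Take the first such set in a fixed order, or the empty set if there is none.

**Step 2 (testing).** With $U=(\hat S_i\cup\hat S_j)\setminus\{i,j\}$ and a sufficiently large constant $C_2$, reject $H_{0ij}$ if

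$$\langle\Pi_0\tilde Z^{[3]}(i,j,U),\tilde Z^{[4]}(i,j,U)\rangle>C_2\{\Gamma_1+\Gamma(N,x)\}.$$

For Gaussian data, use $A$ and $Z$ themselves and put $\lambda=0$.

Checking a neighborhood against its small enlargements is a known device for one Gaussian sample [9]. What matters here is how the classes are pooled. A pooled residual sum of squares estimates the sum of the classwise gains. Step 1 estimates their squared Euclidean norm, which is the quantity that controls the bias in $D_{ij}$.

Define

$$\psi(x)=\frac{(Kx)^{1/4}+\sqrt x}{\sqrt n},\qquad b_\cup=\frac{s\log p+(Ks^3\log p)^{1/4}}{n}.$$

**Proposition 1.** *Assume (1) and the model $\mathcal G_\cup$. Outside one common event of probability at most $C/p$, and one further event of probability at most $Ce^{-x}$ for each pair, the procedure accepts $H_{0ij}$ if $D_{ij}=0$ and rejects it if*

$$D_{ij}\ge C\{\psi(x)+b_\cup+\lambda\sqrt K/n\}.$$

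*For Gaussian data, the last term is absent.*

## 3. Minimax Rates

**Theorem 1.** *Assume (1) and $2\le K\le n^2/(\log\log n)^4$. Then*

$$\epsilon_{\rm edge}(\mathcal G_\cup)\asymp\frac{K^{1/4}}{\sqrt n}+b_\cup,\qquad \epsilon_{\rm FDR}(\mathcal G_\cup)\asymp\psi(\log p)+b_\cup .$$

*The lower bounds hold for every $K\ge2$, even with known transformations. For Gaussian data, the upper bounds also hold for every $K\ge2$.*

We call the first term of each rate *parametric*, because it is unavoidable even when the graphs lie in a known set of disjoint edges. Comparing terms gives the admissible degrees.

**Corollary 1.** *Under the conditions of Theorem 1, the edge separation has its parametric order if and only if*

$$s\lesssim\min\Big\{\frac{K^{1/4}\sqrt n}{\log p},\ \frac{n^{2/3}}{(\log p)^{1/3}}\Big\}.$$

*The FDR separation has its parametric order if and only if*

$$s\lesssim\min\Big\{\frac{(K+\log p)^{1/4}\sqrt n}{(\log p)^{3/4}},\ n^{2/3}\Big\}.$$

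The exponent $2/3$ comes from the following example, with $K\gtrsim s\log p$. Choose one hidden set of about $s$ genes. In about $\sqrt{Ks\log p}$ randomly chosen classes, let these genes be weakly correlated with both ends of the edge, with random signs. The correlations are scaled to move the partial correlation by about $\sqrt s/n$.

Each affected class then carries only bounded evidence, even to an observer who knows the hidden set. The combined evidence is too weak to survive a search over that set. Nevertheless, $D_{12}$ has order $(Ks\log p)^{1/4}\sqrt s/n$.

Without joint sparsity, additional classes have the opposite effect.

**Theorem 2.** *Assume (1), $K\ge2$ and $Ks^2\le p^{1-\eta}$, and put $b_{\rm sep}=\sqrt K\,s\log p/n$. For both nonparanormal and Gaussian data,*

$$\epsilon_{\rm edge}(\mathcal G_{\rm sep})\asymp\frac{K^{1/4}}{\sqrt n}+b_{\rm sep},\qquad \epsilon_{\rm FDR}(\mathcal G_{\rm sep})\asymp\psi(\log p)+b_{\rm sep}.$$

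For instance, let $p=n^5$ and $K\asymp n^\kappa$ with $0\le\kappa<2$. Up to logarithms, the critical degree is $n^{\min(1/2+\kappa/4,\,2/3)}$ in $\mathcal G_\cup$ and $n^{1/2-\kappa/4}$ in $\mathcal G_{\rm sep}$.

Both theorems also hold for the hypothesis of [6] that the edge is absent from every class, with $D_{ij}^2$ replaced by $\sum_k(\rho_{ij}^{(k)})^2$. For the upper bounds, replace $\Pi_0$ by $I$ in Step 2. The lower bounds need no change, since their null distribution has $\Sigma^{(k)}=I$ for all $k$.

## 4. Discussion

The lower bounds apply to every procedure. No choice of scores, regression estimator or multiplicity correction in the framework of [1] can therefore improve on them.

The upper bounds have three limitations. First, Step 1 is an exhaustive search, and we do not know whether a polynomial-time test reaches the exponent $2/3$. Second, the procedure uses $s$ and $M$ and has conservative thresholds, so it attains the optimal rate without providing calibrated $p$-values. Third, when $K\gg n^2/(\log\log n)^4$, our nonparanormal upper bound for $\mathcal G_\cup$ retains the term $\sqrt K\log\log n/n$. We do not claim that this term is necessary.

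## 5. Conclusions

Under bounded eigenvalues and condition (1), we have determined the detection boundary for differential edges up to constants, in the stated ranges of $K$. When the classes share a sparse union graph, pooling them overcomes the $\sqrt n$ degree barrier. Weak confounding confined to some of the classes stops this improvement at $n^{2/3}$, up to logarithms.

## Abbreviations

FDR: False discovery rate

NPNGM: Nonparanormal graphical model

## Appendix A. Proof of the Lower Bounds

We use the second-moment method, with all transformations equal to the identity. The priors in A.2 and A.3 adapt those of [10] and [4]. The prior in A.4 produces the new term. Its random choice of both classes and variables resembles submatrix detection [11].

### A.1. Preliminaries

Let $P_0$ be the law with all $\Sigma^{(k)}=I$. Under $P_0$, the FDR equals the probability of any rejection.

Let $P_1$ be a mixture over the model with $\chi^2(P_1,P_0)\le1/4$, so that the total variation distance is at most $1/4$. Suppose that, with prior probability at least $7/8$, some pair has $D_{ij}\ge\epsilon$. A procedure as in Definition 2 would make a rejection with probability at most $1/4$ under $P_0$ and at least $21/32$ under $P_1$, which is impossible. Hence $\epsilon_{\rm FDR}\ge\epsilon$. If the pair is always $(1,2)$, then also $\epsilon_{\rm edge}\ge\epsilon$.

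Put $K'=\lfloor K/2\rfloor$, $t=s-1$ and $r=\min(1/2,1-1/M)$. If the partial correlation of a pair is zero in at least half of the classes and has absolute value at least $\Delta$ in $l$ classes, then

$$D_{ij}^2\ge l\Delta^2/2. \tag{A1}$$

For $w\in\mathbb R^{p-2}$ with $\|w\|\le r$, let $\Sigma_w$ agree with $I$, except that variables 1 and 2 each have covariance vector $w/\sqrt2$ with variables $3,\dots,p$. Its eigenvalues are $1$ and $1\pm\|w\|$, which lie in $[1/M,M]$. If $w$ is supported on a set $S$ of size $t$, the graph lies in the clique on $\{1,2\}\cup S$, which has degree $s$. The conditional covariance of the first two variables given the rest is $I-\|w\|^2\mathbf 1\mathbf 1^T/2$, so

$$|\rho_{12}|\ge\|w\|^2/2. \tag{A2}$$

For symmetric $B,B'$ of operator norm at most $1/2$, Gaussian integration shows that the likelihood ratios of $N(0,I+B)$ and $N(0,I+B')$ to $N(0,I)$ have inner product $\det(I-BB')^{-1/2}$. The $n$-sample likelihood ratios $\ell_w$ of $\Sigma_w$ therefore satisfy

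$$\mathbb E_0\,\ell_w\ell_{w'}=(1-w^Tw')^{-n}. \tag{A3}$$

The same formula holds, with scalar $w$ and $w'$, when only the correlation of one pair is changed. For $|z|\le1/2$,

$$\tfrac12\{(1-z)^{-n}+(1+z)^{-n}\}=(1-z^2)^{-n/2}\cosh(n\operatorname{artanh}z)\le e^{2n^2z^2}. \tag{A4}$$

Finally, let $J$ be the overlap of two independent uniform $t$-subsets of $\{3,\dots,p\}$, and let $\tau=(\eta/2)\log p$. Comparison with sampling with replacement [12, Theorem 4] and (1) give

$$\mathbb Ee^{\tau J}\le\Big(1+\frac{te^\tau}{p-2}\Big)^t\le\exp(2s^2p^{\eta/2-1})\le\frac54. \tag{A5}$$

### A.2. The Parametric Terms

Give the pair $(1,2)$ correlation $\pm a$, with independent signs, in the first $K'$ classes. By (A3) and (A4), $1+\chi^2\le\exp(2K'n^2a^4)$. Taking $a^4=1/(10K'n^2)$ gives $\chi^2\le1/4$, and (A1) gives $D_{12}\ge cK^{1/4}/\sqrt n$.

For the FDR separation, choose the perturbed pair uniformly among $\lfloor p/2\rfloor$ disjoint pairs. Likelihood ratios of different pairs are independent under $P_0$, so this divides $\chi^2$ by $\lfloor p/2\rfloor$. With $a^4=\log p/(4K'n^2)$, we get $\chi^2\le\sqrt p/\lfloor p/2\rfloor$ and the lower bound $c(K\log p)^{1/4}/\sqrt n$.

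Alternatively, perturb the random pair in class 1 only, with

$$a^2=c_1\log p/n,\qquad c_1=\min(\eta/4,r^2). \tag{A6}$$

Since $(1-a^2)^{-n}\le e^{2na^2}\le\sqrt p$, this gives the lower bound $c\sqrt{\log p/n}$. In all three constructions $a\le r$.

### A.3. The Terms $s\log p/n$ and $b_{\rm sep}$

Choose a uniform $t$-subset $S$ of $\{3,\dots,p\}$. Give class 1 the matrix $\Sigma_w$, with $w=a\mathbf 1_S$ and $a$ as in (A6), and give the other classes $I$. Then $\|w\|\le r$ by (1), and

$$1+\chi^2=\mathbb E(1-a^2J)^{-n}\le\mathbb Ee^{\tau J}\le5/4.$$

By (A1) and (A2), $D_{12}\ge cs\log p/n$.

In $\mathcal G_{\rm sep}$, use this prior independently in each of the first $K'$ classes. Because $Ks^2\le p^{1-\eta}$, we have $1+\chi^2\le\exp(2Ks^2p^{\eta/2-1})\le5/4$. Now $D_{12}\ge cb_{\rm sep}$.

### A.4. The Term $(Ks^3\log p)^{1/4}/n$

If $K\le3s\log p$, this term is at most $Cs\log p/n$, and A.3 applies. Otherwise $K'\ge s\log p$, and we set

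$$a^4=\frac1{8n^2t},\qquad \gamma^2=\frac{\eta t\log p}{K'}\le1.$$

Choose one uniform $t$-subset $S$. Make each of the first $K'$ classes active independently with probability $\gamma$. An active class receives $\Sigma_w$, where $w$ has independent symmetric entries $\pm a$ on $S$ and zeros elsewhere, with new signs for each class. All other classes receive $I$. Since $\|w\|^2=\sqrt{t/8}/n\le r^2$, this prior is supported on $\mathcal G_\cup$.

Take two independent draws whose sets have overlap $J$. A class contributes a factor of one to the second moment unless it is active in both draws. In that case $w^Tw'=a^2R_J$, where $R_J$ is a sum of $J$ independent signs. By (A4) and comparison of even moments with those of $N(0,J)$,

$$\mathbb E\{(1-a^2R_J)^{-n}\mid J\}\le\mathbb E\{e^{2n^2a^4R_J^2}\mid J\}\le\Big(1-\frac J{2t}\Big)^{-1/2}\le1+\frac J{2t}.$$

The classes are independent given the two sets. Hence

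$$1+\chi^2\le\mathbb E\Big(1+\frac{\gamma^2J}{2t}\Big)^{K'}\le\mathbb Ee^{\tau J}\le\frac54.$$

The number of active classes is binomial with mean $K'\gamma=\sqrt{\eta K't\log p}\ge\sqrt\eta\log p$. By Chebyshev's inequality, it exceeds half its mean with probability at least $7/8$. On that event, (A1) and (A2) give

$$D_{12}^2\ge c\sqrt{Ks\log p}\;\frac{s}{n^2}.$$

The maximum of the bounds in A.2–A.4 is comparable to their sum. This proves the lower bounds in Theorems 1 and 2. ∎

## Appendix B. Proofs of Lemmas 1–3

We use standard Gaussian, spherical and sub-gamma concentration inequalities [13]. By (1), $s\le n/\log n$, so $s\lambda/N$ is as small as needed.

### B.1. Proof of Lemma 1

The case $T=\emptyset$ is trivial. Otherwise put $d=|T|$, $N'=N-|S|$ and $\nu=N'-d$. After projecting out $X_S$, normal regression theory gives

$$A+d\ \overset{d}{=}\ \frac{N'V}{V+V_0},\qquad V=\big\|G+\sqrt\theta\,\|G'\|\,e\big\|^2 .$$

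Here $G\sim N(0,I_d)$, $G'\sim N(0,I_{N'})$ and $V_0\sim\chi^2_\nu$ are independent, and $e$ is a fixed unit vector.

*The mean of $A$.* The variable $V$ is a mixture of $\chi^2_{d+L}$ laws, where $L/2$ is conditionally Poisson with mean $\theta\|G'\|^2/2$. The mean of a beta variable then gives $\mu=\nu\,\mathbb E\{L/(N'+L)\}$. We have $\mathbb EL=\theta N'$ and $\mathbb EL^2=2\theta N'+\theta^2N'(N'+2)$. By the Cauchy–Schwarz inequality,

$$\nu\theta\ge\mu\ge\frac{\nu(\mathbb EL)^2}{\mathbb E\{L(N'+L)\}}=\frac{\nu\theta N'}{(N'+2)(1+\theta)}\ge cN\theta .$$

*The tails of $A$.* Let $\bar V=\mathbb EV=d+\theta N'\le C\min(s+\mu,N)$. Since $\sqrt V$ is a $C$-Lipschitz function of $(G,G')$, we have $V-\bar V\prec\sqrt{\bar Vx}+x$. For $x\le cN$, we also have $|V_0-\nu|\le C\sqrt{Nx}\le\nu/2$ outside probability $Ce^{-x}$. On the intersection of these events,

$$N'\Big|\frac V{V+V_0}-\frac{\bar V}{\bar V+\nu}\Big|\le C\Big(|V-\bar V|+\frac{\bar V|V_0-\nu|}N\Big)\le C(\sqrt{\bar Vx}+x).$$

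For $x>cN$, the left side is at most $N\le Cx$. Integrating this tail bound shows that $N'\bar V/(\bar V+\nu)$ is within $C\sqrt{\bar V}$ of $\mu+d$. The claim for $A$ follows.

*The statistic $Z$.* Given $X_U$, the two residual vectors consist of $N-|U|$ independent centered normal pairs with correlation $\rho_{ij|U}$. Let $\bar\sigma$ be the average sign of the products within these pairs. Sheppard's formula gives $\mathbb E\bar\sigma=(2/\pi)\arcsin\rho_{ij|U}$. By rotation invariance, the conditional mean of $\bar\sigma$ given the Gram matrix of the two vectors is $2Z/(\pi N)$. This identifies $\mathbb EZ$. Conditional Jensen's inequality and Hoeffding's lemma give the sub-Gaussian bound. ∎

### B.2. Proof of Lemma 2

Put $h(x)=\lambda\min(x,s)+x$. All four statistics are bounded by $CN$, so it suffices to treat $1\le x\le cN$ for a small $c$. Tail bounds below refer to this range.

The statistics are invariant under positive rescaling of columns. We may therefore replace $\tilde X_j$ by

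$$\hat X_j=\frac{\|X_j\|}{\|\tilde X_j\|}\tilde X_j=X_j+E_j .$$

Then $\|E_j\|\le2\|\tilde X_j-X_j\|$ and $X_j^TE_j=-\|E_j\|^2/2$. Moreover, $E_j$ is an odd function of $X_j$.

*Column errors.* The expected squared Wasserstein distance $W_2^2$ between $N(0,1)$ and its empirical law from $N+1$ observations is at most $C\lambda/N$ [14]. In the quantile formula for this distance, each order statistic contributes at least its variance divided by $N+1$. The variances therefore sum to at most $C\lambda$. Since centering is a contraction, $\mathbb E\|\tilde X_j-X_j\|^2\le C\lambda$.

By the rearrangement inequality, $\|\tilde X_j-X_j\|$ is the distance from $X_j$ to the set of permutations of $(q_l)$. Thus $\|\tilde X_V-X_V\|_F$ is a 1-Lipschitz function of $X_V$ for every fixed set $V$, and

$$\|E_V\|_F^2\prec|V|\lambda+x. \tag{A7}$$

*Linear combinations.* We claim that every fixed vector $w$ with $\|w\|\le C$ and at most $2s+1$ nonzero entries satisfies

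$$\|Ew\|^2\prec h(x). \tag{A8}$$

For $x>s$, this follows from (A7). For $x\le s$, we use the following inequality [15, Theorem 1]. If standard Gaussian vectors $X_j$ are jointly Gaussian with covariance at most $MI$, then for nonnegative measurable $F_j$,

$$\mathbb E\prod_jF_j(X_j)\le\prod_j\{\mathbb EF_j(X_j)^M\}^{1/M}.$$

Write $e^{\|y\|^2/2}=\mathbb E_Ge^{\langle G,y\rangle}$ with $G$ standard Gaussian. Apply the inequality for fixed $G$, and then Jensen's inequality in $G$. For $z>0$ and independent $E_j'\overset d=E_j$, this gives

$$\mathbb Ee^{z\|Ew\|^2}\le\Big\{\mathbb E\exp\Big(M^2z\Big\|\sum_jw_jE_j'\Big\|^2\Big)\Big\}^{1/M}.$$

By symmetry, we may multiply the $E_j'$ by independent signs $\sigma_j$. Expand each even power of the norm. Products of signs have nonnegative means, so bounding each inner product by the product of the norms shows that the even moments are at most those of $\sum_j\sigma_j|w_j|\|E_j'\|$. By (A7), this sum of independent symmetric variables is sub-Gaussian with variance factor $C\lambda$. Taking $z=c/\lambda$ gives $\|Ew\|^2\prec\lambda x$, which proves (A8).

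*Residual products.* Fix $U$ with $|U|\le2s$ and $i,j\notin U$, allowing $i=j$. Write $X_i=X_U\beta_i+\varepsilon_i$, where $\|\beta_i\|^2\le M$ and $(\varepsilon_i,\varepsilon_j)$ is independent of $X_U$. Let $P$ and $\hat P$ project onto the spans of $X_U$ and $\hat X_U$, and put

$$\Lambda=P-\hat P,\qquad r_i=(I-P)\varepsilon_i,\qquad y_i=E_i-E_U\beta_i .$$

Since $\hat X_i=\hat X_U\beta_i+\varepsilon_i+y_i$, the residual product computed from $\hat X$ satisfies

$$\hat W_{ij}-W_{ij}=\varepsilon_i^T\Lambda\varepsilon_j+\varepsilon_i^T\Lambda y_j+\varepsilon_j^T\Lambda y_i+y_i^T(I-\hat P)y_j+r_i^Ty_j+r_j^Ty_i. \tag{A9}$$

If $U$ is empty, then $\Lambda=0$. Otherwise, on an event determined by $X_U$ and of probability at least $1-Ce^{-x}$, the least singular value satisfies $\sigma_{\min}(X_U)\ge\sqrt{N/(4M)}\ge2\|E_U\|_F$. On this event $P$ and $\hat P$ have equal rank. Hence $\operatorname{tr}\Lambda=0$ and

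$$\|\Lambda\|_F^2=2\|(I-\hat P)P\|_F^2\le2\|E_U\|_F^2/\sigma_{\min}^2(X_U)\le1.$$

Conditioning on $X_U$ gives $\varepsilon_i^T\Lambda\varepsilon_j\prec x$ and $\|\Lambda\varepsilon_i\|^2\prec x$. By (A8), $\|y_i\|^2\prec h(x)$. The first four terms of (A9) are therefore $\prec h(x)$.

Next, $r_i^Ty_j=r_i^TE_j-r_i^TE_U\beta_j$. Given $X_U$, the second term is centered normal with variance at most $\|E_U\beta_j\|^2$. It is thus $\prec\sqrt{xh(x)}\le h(x)$.

For the first term, split $E_j$ into its components parallel and orthogonal to $X_j$. Given $X_j$, the vector $E_j$ is fixed, while the law of $r_i$ is invariant under orthogonal maps of $\mathbb H$ that fix $X_j$. Spherical concentration gives, outside probability $Ce^{-x}$,

$$|r_i^TE_j|\le\frac{\|r_i\|\|E_j\|^2}{2\|X_j\|}+C\|r_i\|\|E_j\|\sqrt{\frac xN}\le C(\lambda+x).$$

Here we used (A7), $\|r_i\|\le C\sqrt N$ and $\|X_j\|\ge c\sqrt N$. The last term of (A9) is handled in the same way, so $\hat W_{ij}-W_{ij}\prec h(x)$.

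*The statistics.* Population conditional variances lie in $[1/M,1]$, and population partial correlations have absolute value at most $1-1/M$. Outside probability $Ce^{-cN}$, each relevant $W_{ii}$ therefore has order $N$, and the oracle sample partial correlation is bounded away from $\pm1$. Both statistics are $C$-Lipschitz in the residual products near such points. Since $h(x)/N$ is small, the lemma follows. ∎

### B.3. Proof of Lemma 3

Let $\zeta_k-1$ be independent standard exponential variables. If $Y\prec h(x)$ for a nonnegative increasing concave $h$ on $[0,\infty)$, then $|Y|$ is stochastically dominated by $Ch(\zeta_k)$.

For $l\in\{2,3\}$ and $t\ge1$, the variable $Y=\min(\zeta_k,t)^l/(2t^{l-1})$ is at most $\zeta_k/2$ and at most $\zeta_k^l/(2t^{l-1})$. Hence $\mathbb Ee^Y\le1+\mathbb EYe^Y\le1+C/t^{l-1}$. This gives the first of the bounds

$$\sum_k\min(\zeta_k,t)^l\prec K+t^{l-1}x,\qquad \max_k\zeta_k\prec x+\log K,\qquad \sum_k\zeta_k^l\prec K+x^l. \tag{A10}$$

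The second is a union bound, and the third follows by taking $t=1+x+\log K$. Consequently, $d=\max(\|\delta\|,\|\delta'\|)$ satisfies

$$d^2\prec\lambda^2(K+sx)+x^2. \tag{A11}$$

Put $v_k=v+u_k\le v+m$ and $g=\sqrt{x(v+m)}+x$. The assumed tails imply $\log\mathbb Ee^{z\xi_k}\le Cv_kz^2$ for $|z|\le c$ [13, Section 2.4]. Thus, for fixed $w$,

$$\langle w,\xi\rangle\prec\Big(x\sum_kv_kw_k^2\Big)^{1/2}+x\|w\|_\infty\le\|w\|\,g. \tag{A12}$$

Under the stochastic domination above, $v_k\xi_k^2\le C(v_k^2\zeta_k+\zeta_k^3)$. Bernstein's inequality and (A10) give

$$\sum_kv_k\xi_k^2\prec Kv^2+x(v+m)^2+x^3,\qquad \|\xi\|_\infty\prec v+m+x+\log K .$$

Apply (A12) to $\xi'$ conditionally on $\xi$, and use $x\log K\le C(x^2+\sqrt K)$. This yields $\langle\xi,\xi'\rangle\prec v\sqrt{Kx}+g^2$. The same bound holds for $\langle\Pi_0\xi,\xi'\rangle$, because the difference is a product of two linear forms with unit coefficient vectors.

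Let $y=\Pi(\mu+\delta)$ and $y'=\Pi(\mu+\delta')$. The inner product in the lemma equals

$$\langle y,y'\rangle+\langle y,\xi'\rangle+\langle y',\xi\rangle+\langle\Pi\xi,\xi'\rangle .$$

Since $y$ is independent of $\xi'$, and $y'$ of $\xi$, (A12) applies to the middle terms. Outside probability $Ce^{-x}$, the distance of the inner product from $m^2$ is at most

$$2md+d^2+C\{(m+d)g+g^2+v\sqrt{Kx}\}\le\frac{m^2}2+C\{d^2+v\sqrt{Kx}+vx+x^2\},$$

by Young's inequality. Now use (A11), or $d=0$ when $\delta=0$. ∎

## Appendix C. Proof of the Upper Bounds

### C.1. Proof of Proposition 1

*Selection.* By Lemmas 1 and 2, Lemma 3 applies to each triple $(i,S,T)$ with $\Pi=I$, $v=s$ and $u=\mu$. Use it at level $4s\log p$. There are at most $p^{2s+1}$ triples, so its conclusion holds for all of them with probability at least $1-C/p$. We work on this event.

Let $S_i^*$ be the neighborhood of $i$ in the union graph. For $S=S_i^*$, all gains are zero, so this set passes Step 1. For the selected set, take $T=S_i^*\setminus\hat S_i$. The gain in class $k$ is then

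$$\theta_{ik}=\omega^{(k)}_{ii}\,\big(\sigma^{(k)}_{i|\hat S_i}\big)^2-1 .$$

Because $\hat S_i$ passes Step 1, Lemma 3 gives $\|\mu\|^2\le4C_1\Gamma_1$. By Lemma 1,

$$N^2\sum_k\theta_{ik}^2\le C\Gamma_1\quad\text{for every }i. \tag{A13}$$

*Bias.* Fix a pair $(i,j)$ and a class $k$, and put $V=U\cup\{i,j\}$. The Schur complement formula gives $(\Sigma_{VV})^{-1}=(\Sigma^{-1})_{VV}-B$, with $B$ positive semidefinite. Since $\hat S_i\subset V\setminus\{i\}$,

$$B_{ii}\le\omega_{ii}-\frac{\omega_{ii}}{1+\theta_{ik}}\le M\theta_{ik}.$$

Similarly $B_{jj}\le M\theta_{jk}$, and $|B_{ij}|\le\sqrt{B_{ii}B_{jj}}$. Both precision matrices have diagonal entries in $[1,M]$, and their partial correlations are bounded away from $\pm1$. Hence

$$\big|\arcsin\rho^{(k)}_{ij|U}-\arcsin\rho^{(k)}_{ij}\big|\le C(\theta_{ik}+\theta_{jk}). \tag{A14}$$

*Testing.* Condition on blocks 1 and 2. Apply Lemma 3 to blocks 3 and 4 with $\Pi=\Pi_0$, $v=N$, $u=0$ and $\mu_k=N\arcsin\rho^{(k)}_{ij|U}$.

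If $D_{ij}=0$, then (A13) and (A14) give $m\le C\sqrt{\Gamma_1}$. In general they give $m\ge ND_{ij}-C\sqrt{\Gamma_1}$, because the arcsine does not decrease pairwise distances. For large $C_2$, and outside probability $Ce^{-x}$, Step 2 therefore accepts when $D_{ij}=0$ and rejects when $N^2D_{ij}^2\ge C\{\Gamma_1+\Gamma(N,x)\}$.

Finally, $\lambda^2\le\log p$ and $x\le3\log p$ imply

$$\Gamma_1+\Gamma(N,x)\le C\big\{s\sqrt{Ks\log p}+(s\log p)^2+n(\sqrt{Kx}+x)+\lambda^2K\big\}.$$

Dividing by $N^2$ and taking square roots proves the proposition. For Gaussian data, $\delta=0$ in both applications of Lemma 3. ∎

### C.2. Completion of the Proofs of Theorems 1 and 2

For one edge, take $x$ to be a sufficiently large constant in Proposition 1. For all pairs, take $x=3\log p$. A union bound then shows that, with probability at least $1-C/p$, there is no false rejection and every sufficiently separated pair is rejected. In particular, the FDR is at most $\alpha$.

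If $K\le n^2/\lambda^4$, then $\lambda\sqrt K/n\le K^{1/4}/\sqrt n$. For Gaussian data this term is absent. Together with Appendix A, this proves Theorem 1.

For Theorem 2, run Step 1 separately in each class, with $K=1$ in its threshold. Since $K\le p$, there are at most $p^{2s+2}$ choices of class and triple, and selection again fails with probability at most $C/p$. We obtain $\theta_{ik}\le Cs\log p/n$ for all $i$ and $k$. Thus (A13) holds with $K(s\log p)^2$ in place of $\Gamma_1$.

Make the same replacement in Step 2, and use each class's own set $U$. The rest of C.1 is unchanged, and $\lambda\sqrt K/n\le b_{\rm sep}$. Together with Appendix A, this proves Theorem 2. ∎
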